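# Joint Power Control and MMSE Reception: Global Quadratic Convergence and Blind Adaptation with Averaging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a cellular uplink with feasible signal-to-interference ratio (SIR) targets. Transmit powers are minimized jointly with linear receivers, or with decision feedback receivers having a fixed decoding order and perfect feedback. We determine the exact worst-case rate of the classical algorithm that alternates between fixed-receiver power control and minimum mean-square error (MMSE) filtering. From any feasible start, each round at least squares the largest relative power error, whatever the size or load of the network.

A robust form of this result yields a blind, distributed algorithm built on stochastic approximation with averaging. Suppose that the targets are bounded, the received samples are sub-Gaussian, and a range containing the optimum powers is known. With high probability, each of $K$ users with $N$-dimensional receivers attains a fraction $1-\varepsilon$ of its target with no more than its optimum power. This takes $\tilde O(\varepsilon^{-2}\ln(K+1)+N/\varepsilon)$ symbols and $\tilde O(1/\varepsilon)$ power updates, where $\tilde O$ hides powers of logarithms of the accuracy, confidence and power range. Up to these factors, the first count is worst-case optimal among all algorithms when the noise covariance is unknown, and the second is worst-case optimal among distributed algorithms.

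## I. INTRODUCTION AND SYSTEM MODEL

Stochastic power control [2] finds the minimum powers that meet SIR targets from measurements at the receiver outputs. Das and Varanasi [1] accelerated it by iterate averaging [3], for multiuser receivers that stay fixed as the powers change. The best receivers, however, are the MMSE receivers. They depend on the powers and on out-of-cell parameters that a base station does not know. The two constraints emphasized in [1], a slow feedback channel and a short coherence time, then raise two questions:

- How many times must the receivers be recomputed and power control restarted?
- How many symbols and power updates are needed to reach the joint optimum from local measurements?

The joint optimum is the limit of a fixed-point iteration [4]–[6]. That iteration converges geometrically, at a rate that deteriorates with the load (see [7]). The problem can also be solved by conic programming [8].

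Schubert and Boche [9] alternate a complete power optimization with a filter update. This method has long been observed to need very few rounds. It is a Newton-type method, and its superlinear convergence was proved in [10], the earlier work closest to ours. That result is asymptotic, as is the usual local quadratic estimate for Newton's method. We know of no earlier bound on the number of rounds that is independent of network size and logarithmic in the power range. Theorem 1 gives such a bound, and Example 1 shows that it is exact.

Stochastic algorithms for the joint problem were shown to converge in [11], [12]. Finite-sample bounds exist for general noisy fixed-point problems [13]–[15], for example $\tilde O(\varepsilon^{-5})$ in [13]. These assume unbiased evaluations of the map, which a receiver estimated from data does not generally provide. Theorems 2 and 3 settle the symbol and update requirements up to logarithmic factors.

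We use the network of [1], with users indexed by $i=1,\dots,K$. With decision feedback, the base of user $i$ first cancels the previously decoded users of its cell. The decoding order is fixed and, as in [1], feedback is assumed perfect. What remains is a vector of dimension at most $N$,

$$\mathbf y_i=\sqrt{w_i}\,\mathbf s_i\,\xi_i+\boldsymbol\nu_i .$$

Here $w_i$ is the transmit power, $\xi_i$ is a unit-variance symbol, and $\mathbf s_i\ne\mathbf 0$ is the signature including the path gain. The disturbance $\boldsymbol\nu_i$ is uncorrelated with $\xi_i$ and has covariance

$$\mathbf C_i(\mathbf w)=\sum_{j=0}^K w_j\mathbf Q_{ij},\qquad \mathbf Q_{ij}\succeq0,\quad \mathbf Q_{i0}\succ0. \tag{1}$$

Index $0$ represents background noise, and **every power vector has zeroth coordinate 1**. In [1], $\mathbf Q_{ij}$ has rank one for an uncancelled in-cell interferer and rank at most two for an out-of-cell user. We allow arbitrary ranks and colored noise.

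Vector inequalities are componentwise, and $0<\varepsilon\le1/8$ throughout.

## II. MULTIUSER RECEIVERS

Normalize filters by $\mathbf f_i^T\mathbf s_i=1$. User $i$ meets its target $\gamma_i>0$ exactly when $w_i\ge L_i^{\mathbf f}(\mathbf w)$, where

$$L_i^{\mathbf f}(\mathbf w)=\gamma_i\,\mathbf f_i^T\mathbf C_i(\mathbf w)\mathbf f_i .$$

For fixed filters, $L^{\mathbf f}(\mathbf w)=\mathbf X\mathbf w+\mathbf b$ with $\mathbf X\ge0$ and $\mathbf b>0$. Let

$$J_i(\mathbf w)=\min_{\mathbf f_i}L_i^{\mathbf f}(\mathbf w).$$

The minimizer is the MMSE filter, for which $\mathbf C_i(\mathbf w)\mathbf f_i$ is a multiple of $\mathbf s_i$.

The map $J$ is monotone and concave. It also obeys the following inequality, a form of the concavity of parallel sums [16].

**Lemma 1:** Let $\mathbf u,\mathbf v>0$, and let $\mathbf f$ be the MMSE filter of user $i$ at $\mathbf v$. Define the probability vector

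$$\pi_j=\gamma_i v_j\,\mathbf f^T\mathbf Q_{ij}\mathbf f/J_i(\mathbf v),\qquad 0\le j\le K.$$

Then

$$J_i(\mathbf v)\le J_i(\mathbf u)\sum_{j=0}^K\pi_j\frac{v_j}{u_j}. \tag{2}$$

**Proof:** Let $\mathbf g$ be the MMSE filter at $\mathbf u$. Since $(\mathbf g-\mathbf f)^T\mathbf s_i=0$, we have $(\mathbf g-\mathbf f)^T\mathbf C_i(\mathbf v)\mathbf f=0$. The Cauchy–Schwarz inequality gives

$$J_i(\mathbf v)^2=\Big(\gamma_i\sum_jv_j\,\mathbf g^T\mathbf Q_{ij}\mathbf f\Big)^2\le\Big(\gamma_i\sum_ju_j\,\mathbf g^T\mathbf Q_{ij}\mathbf g\Big)\Big(\gamma_i\sum_j\frac{v_j^2}{u_j}\,\mathbf f^T\mathbf Q_{ij}\mathbf f\Big).$$

Divide by $J_i(\mathbf v)$. ∎

To start without knowing feasible powers, we use a *relaxed network* with cap $P>0$. Each receiver gets one fictitious, interference-free coordinate. Thus $\mathbf s_i$ becomes $(\mathbf s_i,1)$, the noise covariance becomes $\mathrm{diag}(\mathbf Q_{i0},P/\gamma_i)$, and the other $\mathbf Q_{ij}$ are padded with zeros. This is again a network of the form (1).

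A relaxed filter is a pair $(\mathbf g_i,t_i)$ with $t_i=1-\mathbf g_i^T\mathbf s_i$. It requires the power

$$\tilde L_i(\mathbf w)=\gamma_i\mathbf g_i^T\mathbf C_i(\mathbf w)\mathbf g_i+Pt_i^2. \tag{3}$$

If $t_i=1$, this is at least $P$. Otherwise put $\mathbf f_i=\mathbf g_i/(1-t_i)$. Minimizing first over $t_i$ and then over $\mathbf f_i$ gives

$$\frac1{\tilde L_i}\le\frac1{L_i^{\mathbf f}}+\frac1P,\qquad\frac1{\tilde J_i}=\frac1{J_i}+\frac1P. \tag{4}$$

As in soft dropping [18], a user's effective target falls as its power approaches the cap.

## III. OPTIMUM POWER CONTROL

Call $\mathbf w>0$ *feasible* if $J(\mathbf w)\le\mathbf w$. We assume that a feasible vector exists. There is then a least one, $\mathbf w^*$, and $J(\mathbf w^*)=\mathbf w^*$ [4], [5]. In the relaxed network, both $\mathbf w^*$ and $P\mathbf 1$ are feasible.

We use a standard comparison principle. If $\mathbf X\ge0$ and $\mathbf X\mathbf h<\mu\mathbf h$ for some $\mathbf h>0$, then $(\mu\mathbf I-\mathbf X)^{-1}\ge0$ by the Neumann series. Hence

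$$\mu\mathbf d\le\mathbf X\mathbf d\quad\Longrightarrow\quad\mathbf d\le\mathbf 0. \tag{5}$$

One *round* of the alternating algorithm takes a feasible $\mathbf w$, computes its MMSE filters $\mathbf f$, and solves $\mathbf w^+=L^{\mathbf f}(\mathbf w^+)$. The last step is the fixed-receiver problem of [1].

**Theorem 1:** Let $\mathbf u$ and $\mathbf w$ be feasible, with $\mathbf w\le F\mathbf u$ and $F\ge1$. Then $\mathbf w^+$ is feasible, $\mathbf w^+\le\mathbf w$, and

$$\mathbf w^+\le\frac{F^2}{2F-1}\,\mathbf u. \tag{6}$$

Consequently, from any feasible start, the error $e(n)=\max_i\big(1-w_i^*/w_i(n)\big)\in[0,1)$ after $n$ rounds satisfies

$$e(n)\le e(0)^{2^n}. \tag{7}$$

**Proof:** Since $\mathbf X\mathbf w+\mathbf b=J(\mathbf w)\le\mathbf w$, the comparison principle applies with $\mu=1$. Thus $\mathbf w^+$ exists, is positive, and lies below every $\mathbf h$ with $L^{\mathbf f}(\mathbf h)\le\mathbf h$. In particular, $\mathbf w^+\le\mathbf w$. It is feasible because $J\le L^{\mathbf f}$.

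For $0\le j\le K$, put

$$x_j=\frac{w_j}{Fu_j}\in(0,1],\qquad h_j=w_j\frac{2-x_j}{2-x_0}.$$

Note that $x_0=1/F$ and $h_0=1$. Fix $i$, take $\pi$ from Lemma 1 at $\mathbf w$, and let $m=\sum_j\pi_jx_j$. Then

$$L_i^{\mathbf f}(\mathbf h)=J_i(\mathbf w)\frac{2-m}{2-x_0}.$$

If $m\ge x_i$, this is at most $h_i$ because $J_i(\mathbf w)\le w_i$. If $m<x_i$, use (2) and the feasibility of $\mathbf u$ to get $J_i(\mathbf w)\le Fu_im=w_im/x_i$. Since $x(2-x)$ increases on $[0,1]$, we again obtain $L_i^{\mathbf f}(\mathbf h)\le h_i$. Therefore

$$w_i^+\le h_i=\frac{Fu_i\,x_i(2-x_i)}{2-1/F}\le\frac{F^2}{2F-1}u_i .$$

Finally, $F^+=F^2/(2F-1)$ satisfies $1-1/F^+=(1-1/F)^2$. Taking $\mathbf u=\mathbf w^*$ gives (7). ∎

Componentwise bounds on Newton's method are also known for monotone polynomial systems [17]. Here (2) takes the place of polynomial structure.

From now on, assume known bounds

$$p_{\min}\le J_i(\mathbf 0),\qquad w_i^*\le p_{\max},\qquad\Lambda=p_{\max}/p_{\min}, \tag{8}$$

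where $J_i(\mathbf 0)\le w_i^*$ is the power needed against noise alone. No further margin of feasibility is assumed.

**Corollary 1:** Under (8), no feasible starting point is needed. At most $2\log_2\Lambda+\log_2\ln(1/\varepsilon)+6$ rounds give a feasible vector with error at most $\varepsilon$.

**Proof:** Let $\eta=1/(2\Lambda)$. The MMSE filters at $\mathbf w^*$ show that

$$J(2\mathbf w^*)\le2\mathbf w^*-p_{\min}\mathbf 1\le(1-\eta)\,2\mathbf w^*.$$

Hence $2\mathbf w^*$ is feasible in the relaxed network with targets $\gamma_i/(1-\eta)$ and cap $P=8\Lambda p_{\max}$.

Run the algorithm on that network from $P\mathbf 1\le4\Lambda^2\cdot2\mathbf w^*$. By (6), after $\lceil\log_2(4\Lambda^2)\rceil$ rounds we have $\mathbf w\le4\mathbf w^*\le\eta P\mathbf 1$. By (4),

$$(1-\eta)\frac{w_i}{J_i(\mathbf w)}\ge1-\frac{w_i}P\ge1-\eta .$$

So $\mathbf w$ is feasible in the original network, with error at most $3/4$. By (7), another $\lceil2+\log_2\ln(1/\varepsilon)\rceil$ rounds suffice. ∎

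With measurements, neither half of a round is exact. A filter whose excess output power is $\delta$ at one power vector can be off by order $\sqrt\delta$ at another. The next lemma shows that it nevertheless costs only $O(\delta)$ in SIR.

**Lemma 2:** Let $\mathbf v>0$, $\lambda\ge1$, $\delta>0$ and $\mu=\lambda+5\delta$. Suppose that filters $\hat{\mathbf f}$ and a vector $\bar{\mathbf w}$ satisfy

$$J(\mathbf v)\le\lambda\mathbf v,\qquad L^{\hat{\mathbf f}}(\mathbf v)\le J(\mathbf v)+\delta\mathbf v,\qquad\mu\bar{\mathbf w}\le L^{\hat{\mathbf f}}(\bar{\mathbf w})+\delta\mathbf v.$$

If $\mathbf u$ is feasible and $\mathbf v\le F\mathbf u$ with $F\ge1$, then

$$\bar{\mathbf w}\le\big(1+\tfrac23(F-1)\big)\mathbf u .$$

**Proof:** Put $x_j=v_j/(Fu_j)$, $\psi(x)=3-x^2$ and $h_j=v_j\psi(x_j)/\psi(x_0)$.

Fix $i$, and take $\mathbf f$ and $\pi$ from Lemma 1. Let $m$ and $V$ be the mean and variance of $x_j$ under $\pi$. The difference $\boldsymbol\Delta=\hat{\mathbf f}_i-\mathbf f$ is orthogonal to $\mathbf s_i$, so

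$$\sum_jv_j\boldsymbol\Delta^T\mathbf Q_{ij}\mathbf f=0,\qquad\gamma_i\sum_jv_j\boldsymbol\Delta^T\mathbf Q_{ij}\boldsymbol\Delta=L_i^{\hat{\mathbf f}}(\mathbf v)-J_i(\mathbf v)\le\delta v_i .$$

Expanding the quadratic forms and using the first identity gives

$$\begin{aligned}\psi(x_0)L_i^{\hat{\mathbf f}}(\mathbf h)={}&J_i(\mathbf v)\big(\psi(m)-V\big)+2\gamma_i\sum_jv_j\big(\psi(x_j)-\psi(m)\big)\boldsymbol\Delta^T\mathbf Q_{ij}\mathbf f\\&+\gamma_i\sum_jv_j\psi(x_j)\boldsymbol\Delta^T\mathbf Q_{ij}\boldsymbol\Delta .\end{aligned}$$

The last term is at most $3\delta v_i$. Since $|\psi(x_j)-\psi(m)|\le2|x_j-m|$, Cauchy–Schwarz bounds the middle term by

$$4\sqrt{\delta v_iJ_i(\mathbf v)V}\le J_i(\mathbf v)V+4\delta v_i .$$

The variance cancels, leaving

$$\psi(x_0)L_i^{\hat{\mathbf f}}(\mathbf h)\le J_i(\mathbf v)\psi(m)+7\delta v_i .$$

We claim that $J_i(\mathbf v)\psi(m)\le\lambda v_i\psi(x_i)$. For $m\ge x_i$ this follows from $J_i(\mathbf v)\le\lambda v_i$. For $m<x_i$ it follows from (2), which gives $J_i(\mathbf v)\le v_im/x_i$, because $x\psi(x)$ increases on $[0,1]$.

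As $2\le\psi\le3$, we obtain $L^{\hat{\mathbf f}}(\mathbf h)\le(\lambda+\tfrac72\delta)\mathbf h$ and $\mathbf v\le\tfrac32\mathbf h$. Thus $L^{\hat{\mathbf f}}(\mathbf h)+\delta\mathbf v\le\mu\mathbf h$. Applying (5) to $\bar{\mathbf w}-\mathbf h$ yields

$$\bar{\mathbf w}\le\mathbf h\le\frac{2F^3}{3F^2-1}\mathbf u=\Big(1+(F-1)\frac{2F^2-F-1}{3F^2-1}\Big)\mathbf u .$$

The last fraction is at most $2/3$. ∎

## IV. DISTRIBUTED STOCHASTIC POWER CONTROL

Call powers $\hat{\mathbf w}$ and filters $\mathbf f$ an *$\varepsilon$-solution* if

$$\hat{\mathbf w}\le\mathbf w^*\qquad\text{and}\qquad\mathrm{SIR}_i\ge(1-\varepsilon)\gamma_i\quad\text{for all }i.$$

Powers change synchronously between blocks of symbols. An algorithm is *distributed* if each base chooses its users' powers and filters from its own observations.

**Sampling assumption:** Given the past, the samples of $\mathbf y_i$ in a block with powers $\mathbf w$ are i.i.d. and zero-mean, with covariance $\mathbf R_i=\mathbf C_i(\mathbf w)+w_i\mathbf s_i\mathbf s_i^T$. They satisfy $E\,e^{\mathbf q^T\mathbf y_i}\le e^{\mathbf q^T\mathbf R_i\mathbf q/2}$ for all $\mathbf q$. Dependence between users is arbitrary.

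This holds in the model of [1] with independent equiprobable binary or Gaussian symbols. It suffices to keep every second symbol interval and to discard those at block boundaries, which costs a constant factor.

Let $\alpha\in(0,1)$ be the allowed failure probability, and let $\Gamma\ge1+\max_i\gamma_i$. With $c_0$ a sufficiently large absolute constant, set

$$r=\Big\lceil11\ln\frac{8\Lambda}\varepsilon\Big\rceil,\qquad\delta=\frac\varepsilon{72r},\qquad\ell=\ln\frac{K\Gamma\Lambda}{\varepsilon\alpha},\qquad a=\frac1{2\Gamma},$$

$$T=\Big\lceil\frac4{a\delta}\Big\rceil,\qquad M=\Big\lceil\frac{c_0\Gamma\ell}\delta\Big\rceil,\qquad M_0=\Big\lceil\frac{c_0\Gamma^2(N+\ell)}\delta\Big\rceil .$$

Start with $P=p_{\max}$ and $\mathbf v=P\mathbf 1$. In round $k=0,\dots,3r-1$, put $\lambda_k=1+6k\delta$ and $\mu=\lambda_k+5\delta$, and perform three steps.

**1. Filter.** Transmit at $\mathbf v$, and let $\hat{\mathbf R}_i$ be the average of $\mathbf y_i\mathbf y_i^T$ over $M_0$ samples. Set

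$$\mathbf g_i=P\big(\gamma_i\hat{\mathbf R}_i+(P-\gamma_iv_i)\mathbf s_i\mathbf s_i^T\big)^{-1}\mathbf s_i,\qquad t_i=1-\mathbf g_i^T\mathbf s_i. \tag{9}$$

**2. Adapt and average.** Put $\mathbf w(0)=\mathbf v$. For $n=1,\dots,T$, transmit at $\mathbf w(n-1)$, and let $z_i(n)$ be the average of $(\mathbf g_i^T\mathbf y_i)^2$ over $M$ samples. Update

$$w_i(n)=(1-a)w_i(n-1)+\frac a\mu\Big(\gamma_iz_i(n)-\gamma_i(1-t_i)^2w_i(n-1)+Pt_i^2\Big). \tag{10}$$

Then form $\bar{\mathbf w}=T^{-1}\sum_{n=0}^{T-1}\mathbf w(n)$.

**3. Restart.** Replace $\mathbf v$ by $(\mathbf v+\bar{\mathbf w})/2$. If $r\le k<2r$, also multiply $\mathbf v$ and $P$ by $1.1$.

The output is $\hat{\mathbf w}=(1-\varepsilon/2)\mathbf v$, with the last filters normalized to $\mathbf f_i=\mathbf g_i/(1-t_i)$. An undefined operation or a negative power counts as failure.

Apart from the common schedule, a base needs only the signatures, gains, targets and powers of its own users. With $t_i=0$ and $\mu=1$, Step 2 is the fixed-step averaged algorithm of [1]. Step 1 is a penalized version of the blind minimum-output-energy receiver [19]. Its loss is of order $N/M_0$, as in classical sample matrix inversion [20].

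**Lemma 3:** Suppose that $\mathbf 0<\mathbf v\le P\mathbf 1$ and $\tilde J(\mathbf v)\le2\mathbf v$. With conditional probability at least $1-\alpha/(6r)$, the filters (9) satisfy

$$\tilde L(\mathbf v)\le\tilde J(\mathbf v)+\delta\mathbf v,\qquad(1-t_i)^2\le2\quad\text{for all }i. \tag{11}$$

**Proof:** By [21, Theorem 4.6.1], there is an absolute constant $c$ such that, for $M_0\ge N+\tau$,

$$\|\mathbf R_i^{-1/2}\hat{\mathbf R}_i\mathbf R_i^{-1/2}-\mathbf I\|\le c\sqrt{(N+\tau)/M_0}$$

with probability at least $1-2e^{-\tau}$. Take $\tau=\ln(12Kr/\alpha)=O(\ell)$. With the stated probability, all these norms are at most $\eta=\sqrt{\delta/8}/\Gamma$.

Drop the index $i$, and put $\mathbf H=\gamma\mathbf C+P\mathbf s\mathbf s^T$ and $\mathbf E=\gamma(\hat{\mathbf R}-\mathbf R)$. The exact minimizer of (3) is $\mathbf g^\circ=P\mathbf H^{-1}\mathbf s$, and $0<\mathbf s^T\mathbf g^\circ<1$. The hypotheses give

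$$\gamma\mathbf R\preceq\Gamma\mathbf H,\qquad\gamma\,\mathbf g^{\circ T}\mathbf R\mathbf g^\circ\le\tilde J+\gamma v\le2\Gamma v .$$

In particular, $\mathbf H+\mathbf E\succeq\mathbf H/2$.

By (9), $\boldsymbol\Delta=\mathbf g-\mathbf g^\circ$ solves $(\mathbf H+\mathbf E)\boldsymbol\Delta=-\mathbf E\mathbf g^\circ$. Hence

$$\tfrac12\boldsymbol\Delta^T\mathbf H\boldsymbol\Delta\le|\boldsymbol\Delta^T\mathbf E\mathbf g^\circ|\le\eta\sqrt{\Gamma\,\boldsymbol\Delta^T\mathbf H\boldsymbol\Delta}\,\sqrt{2\Gamma v}.$$

It follows that $\tilde L-\tilde J=\boldsymbol\Delta^T\mathbf H\boldsymbol\Delta\le8\eta^2\Gamma^2v=\delta v$. Also $P(\mathbf s^T\boldsymbol\Delta)^2\le\delta v\le\delta P$, so $|1-t|\le1+\sqrt\delta\le\sqrt2$. ∎

## V. CONVERGENCE WITH AVERAGING

The analysis in [1] assumes that the powers stay bounded. Over the $T$ updates of one round, we can prove this instead.

**Lemma 4:** Suppose that $\mathbf v>0$, $1\le\mu\le2$, $\tilde L(\mathbf v)\le\mu\mathbf v$, and $(1-t_i)^2\le2$ for all $i$. With conditional probability at least $1-\alpha/(6r)$, we have $\mathbf 0\le\mathbf w(n)\le2\mathbf v$ for all $n\le T$, and

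$$|\tilde L(\bar{\mathbf w})-\mu\bar{\mathbf w}|\le\delta\mathbf v. \tag{12}$$

**Proof:** The powers stay nonnegative because $a(1+2\gamma_i)\le1$. Write $\tilde L(\mathbf w)=\mathbf X\mathbf w+\mathbf b$ and $\mathbf B=(1-a)\mathbf I+a\mathbf X/\mu$. Then (10) reads

$$\mathbf w(n)=\mathbf B\mathbf w(n-1)+\frac a\mu\big(\mathbf b+\boldsymbol\beta(n)\big),$$

where $\beta_i(n)$ is $\gamma_iz_i(n)$ minus its conditional mean. Let $\boldsymbol\beta'(n)$ equal $\boldsymbol\beta(n)$ if $\mathbf w(m)\le2\mathbf v$ for all $m<n$, and zero otherwise.

When $\mathbf w(n-1)\le2\mathbf v$, the conditional mean of $\gamma_iz_i(n)$ is at most $2\mu v_i+4\gamma_iv_i\le4\Gamma v_i$. Centered squares of sub-Gaussian variables are sub-exponential [21, Section 2.7]. Thus, for an absolute constant $c_1\ge1$,

$$E\big[e^{\theta\beta_i'(n)/v_i}\mid\text{past}\big]\le e^{c_1\Gamma^2\theta^2/M}\qquad\text{for }|\theta|\le\frac M{c_1\Gamma}.$$

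By convexity, the same bound holds for every nonnegative combination of the $\beta_j'(n)/v_j$ with total weight at most one. No independence between users is needed.

Since $\mathbf B\ge0$ and $\mathbf B\mathbf v\le\mathbf v$, this covers every summand of

$$\frac1{v_i}\sum_{m=1}^n\big(\mathbf B^{n-m}\boldsymbol\beta'(m)\big)_i\quad(1\le n\le T)\qquad\text{and}\qquad\frac1{v_i}\sum_{m=1}^T\beta_i'(m).$$

Apply successive conditioning and Chernoff's bound with $\theta=M\delta/(16c_1\Gamma^2)$. All these sums have absolute value at most $T\delta/8$, except with probability at most

$$2K(T+1)\exp\Big(-\frac{MT\delta^2}{256c_1\Gamma^2}\Big)\le\frac\alpha{6r}.$$

Work on the event that these bounds hold. Without noise, the recursion stays below $\mathbf v$. Since $aT\delta\le5$, induction gives $\mathbf w(n)\le2\mathbf v$ and $\boldsymbol\beta'(n)=\boldsymbol\beta(n)$ for all $n\le T$. Summing the recursion gives

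$$\tilde L(\bar{\mathbf w})-\mu\bar{\mathbf w}=\frac\mu{aT}\big(\mathbf w(T)-\mathbf v\big)-\frac1T\sum_{m=1}^T\boldsymbol\beta(m).$$

The two terms are bounded in absolute value by $\delta\mathbf v/2$ and $\delta\mathbf v/8$. ∎

**Theorem 2:** Assume feasible targets, the bounds (8), the sampling assumption, and perfect feedback for nonlinear receivers. With probability at least $1-\alpha$, the algorithm of Section IV returns an $\varepsilon$-solution and never transmits above $6p_{\max}$. It uses $3r=O(\ln(\Lambda/\varepsilon))$ filter updates, $O(\Gamma r^2/\varepsilon)$ power updates, and

$$O\Big(\Gamma^2\Big(\frac{r^3\ell}{\varepsilon^2}+\frac{r^2N}\varepsilon\Big)\Big)$$

symbols. The implied constants are absolute.

**Proof:** There are $3r(T+1)$ blocks and $3r(MT+M_0)$ samples, which gives the counts. We show inductively that round $k$ begins with

$$\tilde J(\mathbf v)\le\lambda_k\mathbf v,\qquad\mathbf 0<\mathbf v\le P\mathbf 1,\qquad\mathbf v\le F_k\mathbf w^*. \tag{13}$$

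Initially this holds with $F_0=\Lambda$. Throughout, $\lambda_k$ and $\mu$ are at most $\lambda_{3r}=1+\varepsilon/4$.

Given (13), Lemma 3 applies. Its conclusion implies $\tilde L(\mathbf v)\le\mu\mathbf v$, so Lemma 4 applies too. Over all rounds, the total failure probability is at most $\alpha$. Suppose that no failure occurs.

Let $\mathbf v'=(\mathbf v+\bar{\mathbf w})/2\ge\mathbf v/2$. By (12),

$$\tilde L(\mathbf v')\le\mu\mathbf v'+\delta\mathbf v/2\le\lambda_{k+1}\mathbf v'. \tag{14}$$

Now apply Lemma 2 twice in the relaxed network. With $\mathbf u=P\mathbf 1$ and $F=1$, it gives $\mathbf v'\le P\mathbf 1$. With $\mathbf u=\mathbf w^*$, it gives

$$\mathbf v'\le\big(1+\tfrac56(F_k-1)\big)\mathbf w^*.$$

Multiplying both $\mathbf v'$ and $P$ by $1.1$ multiplies (3) by at most $1.1$. Hence (13) persists with $F_{k+1}=1+\frac56(F_k-1)$, multiplied by $1.1$ during the middle $r$ rounds.

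Since $(6/5)^r\ge1.1^r\ge8\Lambda/\varepsilon$, the three phases act as follows:

- The first gives $F_r\le2$, while $\mathbf v\le p_{\max}\mathbf 1$.
- The second preserves $F_k\le3$ and raises the cap to $P\ge8p_{\max}/\varepsilon$.
- The third preserves $F_k\le3$ and gives $F_{3r}\le1+\varepsilon/4$.

Thus $\hat{\mathbf w}\le\mathbf w^*$, and Lemma 4 bounds all transmitted powers by $6p_{\max}$.

At the end, (14) gives $\tilde L_i(\mathbf v)\le(1+\varepsilon/4)v_i<P$, so $t_i\ne1$. By (4),

$$\frac{v_i}{L_i^{\mathbf f}(\mathbf v)}\ge\frac1{1+\varepsilon/4}-\frac{v_i}P\ge1-\frac\varepsilon2 .$$

Scaling all powers by $1-\varepsilon/2$ leaves each SIR at least $(1-\varepsilon/2)^2\gamma_i\ge(1-\varepsilon)\gamma_i$. ∎

An $\varepsilon$-solution also approximates the optimum powers. Let $c=\min_i\hat w_i/w_i^*$. Monotonicity, concavity and (8) give $J(\hat{\mathbf w})\ge(c+(1-c)/\Lambda)\mathbf w^*$. Together with $\hat{\mathbf w}\ge(1-\varepsilon)J(\hat{\mathbf w})$, this implies $c\ge1-2\Lambda\varepsilon$.

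When all parameters are known, the same argument solves the joint problem for little more than the cost of one direct evaluation of $J$.

**Corollary 2:** Given the parameters of a feasible network and the bounds (8), an $\varepsilon$-solution can be computed in an expected $(K^2N^2+KN^3)\,\mathrm{polylog}(K\Lambda/\varepsilon)$ arithmetic operations.

**Proof:** Use exact filters in Step 1. Computing them and $\mathbf X,\mathbf b$ takes $O(K^2N^2+KN^3)$ operations.

With $\mathbf V=\mathrm{diag}(\mathbf v)$, replace Step 2 by solving $\mathbf A\mathbf x=\mathbf V^{-1}\mathbf b$, where $\mathbf A=\mu\mathbf I-\mathbf V^{-1}\mathbf X\mathbf V$. The nonnegative matrix $\mathbf V^{-1}\mathbf X\mathbf V$ has row sums at most $\mu-5\delta$. Hence $\|\mathbf A\|_\infty\le4$ and $\|\mathbf A^{-1}\|_\infty\le1/(5\delta)$. Also $\|\mathbf V^{-1}\mathbf b\|_\infty\le2$.

The M-matrix solver of [22] attains relative Euclidean residual $\eta$ with high probability in $K^2\,\mathrm{polylog}(K\kappa/\eta)$ operations, given $\kappa\ge\mu\max(\|\mathbf A^{-1}\|_1,\|\mathbf A^{-1}\|_\infty)$. Here $\kappa=K/\delta$ suffices. Solve to maximum residual $\delta^2$, repeating if the residual check fails, and take the positive part.

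The result is within $\delta/5$ of the exact solution, which is nonnegative. Multiplying by $\mathbf V$ gives $\bar{\mathbf w}\ge0$ satisfying (12). These are the only properties of $\bar{\mathbf w}$ used in Theorem 2. ∎

## VI. EXAMPLES AND LOWER BOUNDS

**Example 1 (the rate (7) is exact):** Take two symmetric cells with one user each, with $\gamma_i=1$ and $\mathbf s_i=(1,1)^T$. For $c>1$, let

$$\mathbf C_1=\mathrm{diag}\Big(cw_2+\eta,\frac c{c-1}\Big),\qquad\mathbf C_2=\mathrm{diag}\Big(cw_1+\eta,\frac c{c-1}\Big).$$

As $\eta\downarrow0$, the optimum powers tend to $1$. On equal powers $w\ge1$, one round tends to

$$w\mapsto\frac{cw^2}{(c-1)w^2+2w-1}.$$

As $c\downarrow1$, this tends to $w^2/(2w-1)$. Start from the feasible vector $\mathbf w^*/(1-e(0))$. By continuity, for every $n$ and $e(0)$, the supremum of $e(n)$ over networks is exactly $e(0)^{2^n}$.

**Example 2 (concavity is not enough):** Suppose that users select between two receivers instead of combining them, so that

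$$J_1=1,\qquad J_i(\mathbf w)=\min\{2,\;w_{i-1}+1/(2K)\}\quad(i\ge2).$$

Then $\mathbf 1\le\mathbf w^*\le\frac32\mathbf 1$. Starting from $2\cdot\mathbf 1$, round $n$ changes only the power of user $n$. The error therefore stays at least $1/4$ for $K-1$ rounds. So Theorem 1 fails for the general interference functions of [10].

**Theorem 3:** Let all targets equal $1$, and let the matrices in (1), including the noise covariances, be unknown. Consider an algorithm with a fixed block schedule that returns an $\varepsilon$-solution with probability at least $3/4$ on every network satisfying (8) and the sampling assumption.

(a) If $\Lambda\ge2$, it needs $\Omega(\varepsilon^{-2}\ln(K+1)+N/\varepsilon)$ symbols, even if it is centralized.

(b) If it is distributed, $K\ge1/(2\varepsilon)$ and $\Lambda\ge3/\varepsilon$, it needs at least $\lfloor1/(2\varepsilon)\rfloor$ blocks.

**Proof:** Normalize $p_{\min}=1$, and take Gaussian noise.

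(a) Let the users be isolated, each with the first unit vector as its signature. Give the algorithm $n$ samples of all the noise vectors, from which it can simulate its observations. By Fano's inequality, identifying one of $m\ge2$ equally likely hypotheses with probability $3/4$ requires mutual information $\Omega(\ln m)$.

First consider $K+1$ hypotheses. Under hypothesis $0$, all noise covariances are identities. Under hypothesis $i$, the first noise coordinate of user $i$ has variance $1+3\varepsilon$. Since $(1-\varepsilon)(1+3\varepsilon)>1$, an $\varepsilon$-solution identifies the hypothesis. Each divergence from hypothesis $0$ is at most $3n\varepsilon^2$, and this bounds the mutual information. Hence $n=\Omega(\varepsilon^{-2}\ln(K+1))$, which proves (a) for $N\le8$.

For $N\ge9$, let the noise of user 1 be $(\boldsymbol\theta^T\mathbf q+\zeta,\ \mathbf q)$, where $\mathbf q\in\mathbb R^{N-1}$ and $\zeta$ are independent standard Gaussians. The filter $(1,-\hat{\boldsymbol\theta})$ has output noise power $1+\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2$. Thus $w_1^*=1$, and an $\varepsilon$-solution has $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le2\varepsilon$.

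The Varshamov–Gilbert bound [23, Lemma 2.9] gives at least $2^{(N-1)/8}$ vectors in $\{0,1\}^{N-1}$ at pairwise Hamming distance at least $(N-1)/8$. Scale them by $\sqrt{80\varepsilon/(N-1)}$ to obtain the candidates for $\boldsymbol\theta$. Their squared distances are at least $10\varepsilon$, so an $\varepsilon$-solution identifies $\boldsymbol\theta$. Each divergence from $\boldsymbol\theta=\mathbf 0$ is $n\|\boldsymbol\theta\|^2/2\le40n\varepsilon$. Hence $n=\Omega(N/\varepsilon)$.

(b) Let $k=\lfloor1/(2\varepsilon)\rfloor$. Take one user per cell, scalar signatures equal to $1$, and

$$C_1=\sigma^2,\qquad C_i=1+w_{i-1}\quad(2\le i\le k).$$

The other users are isolated, with unit noise. Both $\sigma^2=1$ and $\sigma^2=4k$ satisfy (8). In the first case, an $\varepsilon$-solution has $\hat w_k\le k$. In the second, it has $\hat w_k\ge4k(1-\varepsilon)^k\ge2k$.

Couple the two cases by using the same symbols, standardized noise and algorithmic randomness. By induction, after $U$ blocks only bases $1,\dots,U$ can have seen different observations. If $U<k$, then $\hat w_k$ has the same law in both cases. It cannot then be correct with probability $3/4$ in each. ∎

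## VII. CONCLUSIONS

Alternating power control with MMSE filtering converges quadratically from every feasible start, with a sharp constant that does not depend on the network. A damped version tolerates estimated filters and inexact power control. As a result, logarithmically many restarts of the averaged algorithm of [1] reach an $\varepsilon$-solution of the joint problem blindly and without cooperation between bases. For bounded targets, the numbers of symbols and power updates match the lower bounds of Theorem 3 up to logarithmic factors, which we have not optimized. The channels were held fixed during adaptation, and we have not treated error propagation or the choice of decoding order.
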